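\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pd}{\mathcal{P}_n^d}
\newcommand{\dist}{\operatorname{dist}}

\title{Gradient Normalization Approximates the Distance\\ to the Nearest Algebraic Hypersurface}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms for the approximate vanishing ideal return polynomials that take small values on noisy data. Their purpose is to find an algebraic variety close to the data, which small values do not guarantee. We show that gradient normalization measures the true geometric error once the points are optimally weighted. Suppose that $N$ points of $\R^n$ lie within distance $\delta$ of a real hypersurface of degree $d$. We find in polynomial time a real hypersurface of degree at most $d$ that passes within $O(\eta^{-1}\log(2/\eta)\log^2(ed))\,\delta$ of all but $\eta N$ of them. Both $n$ and $d$ are part of the input, the factor does not depend on $n$ or $N$, and nothing is assumed about smoothness, conditioning, or the distribution of the noise. The guarantee is optimal up to the logarithms: for every fixed $d\ge2$, it is NP-hard to achieve a factor $c/\eta$, or a factor $N^{1-\nu}$ when no point may be discarded. The method extends to varieties of any dimension. The main tool is a random differential operator that turns the inequality $|g|\le\epsilon\|\nabla g\|$ into a nearby real zero without raising the degree.
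\end{abstract}

\section{Introduction}
Many methods of data analysis assume that the data are noisy samples from the solution set of a few polynomial equations. Principal component analysis finds these equations when they are linear. The approximate vanishing ideal \citep{heldt,livni} aims to find them in general. For a finite set $X\subset\R^n$, its basis construction algorithms collect polynomials $g$ with $g(x)\approx0$ for $x\in X$. The property that one wants, however, is
\begin{align*}
\dist(x,\mathcal{Z}(g))\approx0,\qquad\text{where }\ \mathcal{Z}(g)=\{y\in\R^n\mid g(y)=0\}.
\end{align*}
The first property without the second is called spurious vanishing. To counter it, \citet{kera2020} divide the norm of the values of $g$ on $X$ by the norm of its gradients on $X$. The quotient is cheap to minimize, and it behaves like a length under translation and scaling of the data.

We ask whether this length is the distance from the data to an actual variety, and whether that variety can be found efficiently. There are three obstacles.

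\medskip\noindent\textbf{A few points can dominate the normalization}---Let $X=\{1,2,\dots,19,L\}\subset\R$ and $g=x^2(x-L)$. The quotient of $g$ is $O(1/L)$, because $g'(L)=L^2$. Yet no cubic has zeros at distance less than $1$ from half of the points.

\medskip\noindent\textbf{A small quotient does not give a nearby real zero}---If $g$ has degree $d$ and $|g(x)|\le\epsilon\|\nabla g(x)\|$, restriction to a line gives a complex zero within distance $d\epsilon$. The example $g=x^d$ shows that the factor $d$ is sharp. The example $g=x^2+\epsilon^2$ at $x=\epsilon$ shows that there may be no real zero at all.

\medskip\noindent\textbf{A nearby zero does not give a small quotient}---Near a singular point, or between two close sheets of a variety, the gradient can vanish where the value does not. Comparisons of the two quantities therefore usually assume bounded curvature or a bounded condition number.

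\medskip
Each obstacle concerns a fixed polynomial. We overcome all three by working with the space of all polynomials of degree at most $d$, which is closed under differentiation. Our contributions are as follows.
\begin{itemize}
\item For any weights on the points, the least gradient-normalized value is, up to the factor $\log2$, a lower bound on the geometric error of every hypersurface of degree at most $d$ (Proposition~\ref{prop:lower}).
\item We construct a random operator that preserves the degree and converts $|g(x)|\le\epsilon\|\nabla g(x)\|$ into a real zero near $x$. It loses only logarithmic factors and nothing that depends on $n$ (Theorem~\ref{thm:zero}).
\item It follows that the best weighted lower bound is nearly attained, on most of the points, by a hypersurface that can be computed in polynomial time (Theorem~\ref{thm:main}). Theorem~\ref{thm:codim} treats varieties of any dimension.
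\item For each fixed degree $d\ge2$, the approximation factor of Theorem~\ref{thm:main} is optimal up to a logarithm unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:hard}).
\end{itemize}

\section{Related Work}
Gradient normalization was brought to the approximate vanishing ideal by \citet{kera2020} and developed by \citet{kera2021} and \citet{kehrein}. These works establish consistency under scaling and stability of the values of the output polynomials. In shape fitting, the same quotient with uniform weights is the criterion of \citet{taubin91}, and the pointwise quotient is the error of \citet{sampson}. \citet{rydell} compare the Sampson error of a fixed polynomial with the geometric error, under bounds on higher derivatives.

The closest problem to ours is that of \citet{fassino}, who seek a polynomial of low degree whose zero set passes within a given tolerance of every point. Their output is certified when Kantorovich-type conditions hold, and it is not compared with the optimum. \citet{usevich} and \citet{gonzalez} give consistent estimators under Gaussian noise. \citet{lerario} study how to test whether a distribution lies near a variety. \citet{tamai} gives an effective test for complete intersections of bounded condition number; its factor depends on that number, and it searches a net in the space of coefficients. For $d=1$, our problem is to compute the width of a point set, for which semidefinite programming and random rounding give the factor $O(\sqrt{\log N})$ \citep{nemirovski,varadarajan}. For general hypersurfaces of degree $d\ge2$ in unbounded dimension, we know of no earlier polynomial-time algorithm with a worst-case approximation factor.

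Several of our tools are classical. Bounding the distance to a zero by a Taylor expansion is an idea of \citet{taubin93}. That the backward heat flow makes the zeros of a univariate polynomial real goes back to \citet{debruijn}. We also use the logarithmic Markov inequality for the weight $e^{-|x|}$ \citep{nevai}, and Cauchy variables to represent $\ell_1$ norms, as in \citet{indyk}.

\section{Preliminaries}
Let $\Pd$ be the space of real polynomials in $n$ variables of degree at most $d\ge1$. We write
\begin{align*}
N=|X|,\qquad D=\dim\Pd=\binom{n+d}{d},\qquad \ell=\log(ed).
\end{align*}
Logarithms are natural, and $C,c$ denote positive absolute constants that may change from line to line. The tensor of all $k$-th partial derivatives of $p$ is $\nabla^kp$. The norm $\|\cdot\|$ is the Euclidean norm of a vector or tensor.

Deterministic running times and hardness refer to rational input and bit complexity. In the sampling steps, arithmetic operations, elementary functions, and Gaussian draws have unit cost.

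\subsection{Geometric error}
\begin{defn}[Geometric error]
For $0\le\eta<1$, let $\rho_{d,\eta}(X)$ be the infimum of the numbers $R$ for which some nonzero $h\in\Pd$ satisfies $\dist(x,\mathcal Z(h))\le R$ for all but at most $\eta N$ points $x\in X$. We put $\rho_d(X)=\rho_{d,0}(X)$.
\end{defn}
Thus $\rho_d(X)$ measures how far the points must be moved for their vanishing ideal to contain a nonzero polynomial of degree at most $d$.

\subsection{Weighted gradient normalization}
\begin{defn}[Weighted extent of vanishing]
For a probability vector $w$ on $X$ and a scalar- or tensor-valued polynomial $p$, let $\|p\|_w^2=\sum_{x\in X}w_x\|p(x)\|^2$. Define
\begin{align*}
\tau_d(X,w)=\inf\left\{\frac{\|p\|_w}{\|\nabla p\|_w}\ \middle|\ p\in\Pd,\ \|\nabla p\|_w>0\right\},\qquad \tau_d(X)=\sup_w\tau_d(X,w).
\end{align*}
\end{defn}
For uniform $w$, this is the quotient that \citet{kera2020} minimize, one degree at a time, through a generalized eigenvalue problem.

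\section{Proposed Method}
The method chooses the weights, samples a polynomial, and corrects that polynomial so that it has real zeros. All proofs are in the supplementary material that follows the conclusion.

\subsection{Weights certify the geometric error}
\begin{prop}\label{prop:lower}
For every finite nonempty $X\subset\R^n$, we have $\rho_d(X)\ge\tau_d(X)\log2$.
\end{prop}
Singular points cause no difficulty here. If a polynomial has zeros near all the points but has a large quotient, then one of its derivatives has a small quotient.

To optimize the weights, we pass to the dual problem. A positive semidefinite $D\times D$ matrix $K$ defines a centered Gaussian polynomial $g\in\Pd$ whose coefficient vector has covariance $K$. Consider the conditions
\begin{align}\label{eq:sdp}
\E\,g(x)^2<\epsilon^2\,\E\|\nabla g(x)\|^2\qquad\text{for all }x\in X.
\end{align}
They are linear in $K$, so they form a semidefinite program.

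\begin{prop}\label{prop:sdp}
Let $\epsilon>0$ and $\Gamma=\max\{2,\ \epsilon,\ 1/\epsilon,\ \max_{x\in X}\|x\|\}$.
\begin{itemize}
\item[(a)] Eq.~\eqref{eq:sdp} has a solution if $\epsilon>\tau_d(X)$, and none if $\epsilon<\tau_d(X)$.
\item[(b)] If $\epsilon\ge2\tau_d(X)$, a solution can be found deterministically in time polynomial in $N$, $D$, and $\log\Gamma$.
\item[(c)] For any solution, $g$ is almost surely nonconstant, and for all $x\in X$ and $u>0$,
\begin{align*}
\Pr\bigl[\,|g(x)|>u\epsilon\|\nabla g(x)\|\,\bigr]\le4/u.
\end{align*}
\end{itemize}
\end{prop}

\subsection{From a small quotient to a real zero}
Let $\Delta$ be the Laplacian. For $t\ge0$ and $y\in\R^n$, define a backward heat flow followed by a shift:
\begin{align*}
(T_{t,y}\,p)(x)=\bigl(e^{-t\Delta/2}p\bigr)(x+y).
\end{align*}
On polynomials the exponential is a finite sum. These operators commute with each other and with derivatives, and they preserve the top-degree form. We write $T_t=T_{t,\sqrt t\,Z}$, where $Z$ is a fresh standard Gaussian vector in $\R^n$. Define a norm on $\Pd$ by
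\begin{align}\label{eq:S}
S(p)=\int_0^\infty\mu_p(t)\,e^{-t}\,dt,\qquad\text{where }\ \mu_p(t)=\E\,|(T_tp)(0)|.
\end{align}
For vector-valued $p$ we use the same notation, with the Euclidean norm in place of $|\cdot|$.

\begin{defn}[Valid quadrature]
A finite family $(\omega_j,t_j,y_j)_j$ with $\omega_j>0$, $t_j\ge0$, and $y_j\in\R^n$ is a valid quadrature if
\begin{align}\label{eq:quad}
\tfrac12S(p)\le\sum_j\omega_j\,|(T_{t_j,y_j}p)(0)|\le2S(p)\qquad\text{for all }p\in\Pd.
\end{align}
\end{defn}

\begin{lem}\label{lem:quad}
In time $D^{O(1)}$ one can sample a family that is a valid quadrature with probability at least $7/8$.
\end{lem}

Lemma~\ref{lem:markov} will provide a number $\lambda=C\ell\ge1$ such that $S(\nabla p)\le\lambda S(p)$. Fix a valid quadrature. Given $\epsilon>0$ and $0<\eta<1$, put
\begin{align*}
r=10\lambda\epsilon,\qquad\theta=\eta/20,\qquad\gamma=\theta^3,\qquad s=\log(1/\gamma).
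\end{align*}
With independent standard Cauchy variables $\xi_j$, define the random operator
\begin{align}\label{eq:operator}
\mathcal R_{\epsilon,\eta}=T_{2sr^2}\Bigl(I+\gamma\sum_j\omega_j\,\xi_j\,T_{r^2t_j,\,ry_j}\Bigr).
\end{align}
It is a differential operator with constant coefficients. Its law depends neither on the polynomial to which it is applied nor on the data.

\begin{thm}\label{thm:zero}
Almost surely, $\mathcal R_{\epsilon,\eta}$ multiplies the top-degree form of every polynomial in $\Pd$ by a nonzero constant. If $g\in\Pd$ and $x\in\R^n$ satisfy $|g(x)|\le\epsilon\|\nabla g(x)\|$, then
\begin{align*}
\Pr\Bigl[\dist\bigl(x,\mathcal Z(\mathcal R_{\epsilon,\eta}\,g)\bigr)>C\epsilon\,\ell^2\log(2/\eta)\Bigr]\le\eta.
\end{align*}
\end{thm}

The two factors in Eq.~\eqref{eq:operator} have different roles. The outer factor separates close complex or multiple zeros into real ones. Its shift has length proportional to $\sqrt n$, but Gaussian isoperimetry keeps $n$ out of the distance to the zero set. The inner factor deals with regions where $g$ is steep although it has no zero nearby, as happens for $x^d$. In such a region the Cauchy sum dominates $g$ despite the small coefficient $\gamma$, and it supplies the sign changes.

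\begin{rem}
Some logarithm is necessary. The polynomial $\prod_{k=1}^d(x-k)$ satisfies the hypothesis at $x=0,1,\dots,d$ with $1/\epsilon=1+\frac12+\dots+\frac1d$. No nonzero polynomial of degree at most $d$ has zeros at distance less than $1/2$ from all these points. Hence the radius must be at least $\frac12\epsilon\log d$ when $\eta<1/(d+1)$.
\end{rem}

\subsection{The fitting algorithm}
The input is $X$, $d$, and $0<\eta<1$. If a nonzero polynomial in $\Pd$ vanishes on $X$, we return it. Otherwise we perform three steps.

\paragraph{Step 1: Solve the semidefinite program}
Find $\epsilon\le4\tau_d(X)$ and a solution $K$ of Eq.~\eqref{eq:sdp}.

\paragraph{Step 2: Sample a polynomial}
Draw a centered Gaussian polynomial $g$ with covariance $K$.

\paragraph{Step 3: Create real zeros}
Sample a quadrature. Put $\eta_1=\eta/16$ and $\epsilon_1=4\epsilon/\eta_1$, and return $h=\mathcal R_{\epsilon_1,\eta_1}\,g$.

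\section{Results}
\subsection{Fitting a hypersurface}
\begin{thm}\label{thm:main}
For all $n,d\ge1$, all finite nonempty $X\subset\R^n$, and all $0<\eta<1$,
\begin{align}\label{eq:main}
\frac{c\,\eta}{\ell^2\log(2/\eta)}\;\rho_{d,\eta}(X)\ \le\ \tau_d(X)\ \le\ \frac{\rho_d(X)}{\log2}.
\end{align}
The number $\tau_d(X)$ can be computed within a factor $4$ in deterministic polynomial time. The fitting algorithm runs in polynomial time. With probability at least $3/4$, it returns a nonzero $h\in\Pd$ such that
\begin{align*}
\dist(x,\mathcal Z(h))\le\frac{C\,\ell^2\log(2/\eta)}{\eta}\,\rho_d(X)
\end{align*}
for all but at most $\eta N$ points $x\in X$. The running times are polynomial in the size of $X$, uniformly in $n$ and $d$.
\end{thm}

For example, the output passes within $O(\log^2(ed))$ times the optimal error of $99\%$ of the points, in every dimension. Taking $\eta=1/(2N)$ discards no point and approximates $\rho_d(X)$ within $O(N\log^3N)$, since $d<N$ whenever $\rho_d(X)>0$.

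\subsection{Fitting a variety of any dimension}
Equations that are fitted separately need not have a common zero near the data. Theorem~\ref{thm:zero} lets us correct each equation in a variable of its own, which produces one.

\begin{thm}\label{thm:codim}
Let $0\le m<n$, $\delta>0$, and $0<\eta<1$. Suppose that every point of $X$ is within distance $\delta$ of a real point of an algebraic set $V\subset\mathbb C^n$ of pure dimension $m$ and degree at most $d$. Given $X,m,d,\delta,\eta$, a randomized polynomial-time algorithm returns $h_1,\dots,h_{n-m}\in\Pd$ that define a complex algebraic set of pure dimension $m$. With probability at least $3/4$, all but at most $\eta N$ points of $X$ are within distance
\begin{align*}
C\,n^3\,\eta^{-2}\,\ell^2\log(2n/\eta)\;\delta
\end{align*}
of a common real zero of $h_1,\dots,h_{n-m}$.
\end{thm}
Here each equation has degree at most $d$, but the set they define can have degree up to $d^{n-m}$.

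\subsection{Optimality}
\begin{thm}\label{thm:hard}
There is an absolute constant $c>0$ such that the following hold for every fixed $d\ge2$.
\begin{itemize}
\item[(a)] For every fixed $0<\eta<c$, it is NP-hard to distinguish sets with $\rho_d(X)\le1$ from sets with $\rho_{d,\eta}(X)\ge c/\eta$.
\item[(b)] For every fixed $0<\nu<1$, it is NP-hard to approximate $\rho_d(X)$ within the factor $N^{1-\nu}$.
\end{itemize}
\end{thm}
By Eq.~\eqref{eq:main}, computing $\tau_d(X)$ solves the problem in (a) in deterministic polynomial time once $c/\eta$ is replaced by $C\ell^2\eta^{-1}\log(2/\eta)$. Thus, for fixed $d\ge2$ and unless $\mathrm P=\mathrm{NP}$, no polynomial-time criterion improves on weighted gradient normalization by more than a logarithm. When all points must be fitted, the best possible factor is $N^{1\pm o(1)}$ for every such $d$, whereas $O(\sqrt{\log N})$ is achievable for hyperplanes.

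\section{Conclusion}
With optimal weights, gradient normalization certifies a lower bound on the geometric error and leads to a real hypersurface of the same degree that nearly attains this bound on most points. The loss is unavoidable in polynomial time, up to logarithms.

The guarantees have limits. The benchmark $\rho_d(X)$ is the error on all points, so gross outliers in the input are not covered. The output passes near the data but may have further components away from them. We do not know whether the factor $\log^2(ed)$ can be removed from Theorem~\ref{thm:main}, or whether the output of Theorem~\ref{thm:codim} can be made to have degree at most $d$.

\appendix
\section*{Supplementary Material}

\section{Proof of Proposition~\ref{prop:lower}}
Fix $w$ with $\tau=\tau_d(X,w)>0$. Then $\|\nabla p\|_w\le\|p\|_w/\tau$ for all $p\in\Pd$. Applying this to the partial derivatives of a nonzero $h\in\Pd$ and summing squares gives, by induction,
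\begin{align*}
\|\nabla^kh\|_w\le\tau^{-k}\|h\|_w\qquad(k\ge0).
\end{align*}
For $k=\deg h$, the tensor $\nabla^kh$ is a nonzero constant. Hence $\|h\|_w>0$.

Suppose that every $x\in X$ is within distance $R$ of a zero of $h$. Taylor's formula at $x$ and the Cauchy--Schwarz inequality give $|h(x)|\le\sum_{k\ge1}R^k\|\nabla^kh(x)\|/k!$. By the triangle inequality for $\|\cdot\|_w$,
\begin{align*}
\|h\|_w\le\bigl(e^{R/\tau}-1\bigr)\|h\|_w.
\end{align*}
Therefore $R\ge\tau\log2$. \qed

\section{Proof of Proposition~\ref{prop:sdp}}
(a) Let $A_x$ be the matrix of the quadratic form $p\mapsto\epsilon^2\|\nabla p(x)\|^2-p(x)^2$. Eq.~\eqref{eq:sdp} says that $\langle K,A_x\rangle>0$ for all $x\in X$. By the minimax theorem,
\begin{align}\label{eq:minimax}
\max_{K\succeq0,\ \operatorname{tr}K=1}\ \min_{x\in X}\ \langle K,A_x\rangle=\min_w\ \lambda_{\max}\Bigl(\sum_xw_xA_x\Bigr).
\end{align}
The eigenvalue on the right is positive exactly when $\tau_d(X,w)<\epsilon$. This proves (a).

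\medskip\noindent
(b) We show that the value in Eq.~\eqref{eq:minimax} is at least $\Gamma^{-\operatorname{poly}(D)}$. Put $\epsilon_0=\epsilon/\sqrt3>\tau_d(X)$. Let $g$ solve Eq.~\eqref{eq:sdp} for $\epsilon_0$, with covariance of trace one. Define
\begin{align*}
K'=\sum_{k=0}^d\epsilon_0^{2k}\sum_{i_1,\dots,i_k}\operatorname{Cov}(\partial_{i_1}\cdots\partial_{i_k}g).
\end{align*}
Fix $x\in X$ and put $e_k=\epsilon_0^{2k}\,\E\|\nabla^kg(x)\|^2$. Since $e_0\le e_1$,
\begin{align*}
\langle K',A_x\rangle=3\sum_{k\ge1}e_k-\sum_{k\ge0}e_k\ge\frac12\sum_{k\ge0}e_k.
\end{align*}
Taylor's formula recovers the coefficients of $g$ from its derivatives at $x$ by a linear map of norm at most $\Gamma^{\operatorname{poly}(D)}$. Hence $\sum_ke_k\ge\Gamma^{-\operatorname{poly}(D)}$. Also $\operatorname{tr}K'\le\Gamma^{\operatorname{poly}(D)}$, which gives the claimed bound.

The ellipsoid method \citep{gls} solves the concave maximization in Eq.~\eqref{eq:minimax}, with additive error smaller than this bound, in the stated time. Because of the margin, it suffices to know the matrices $A_x$ to polynomially many bits. Thus (b) also applies to points with irrational coordinates.

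\medskip\noindent
(c) Put $\sigma^2=\E\|\nabla g(x)\|^2$. This number is positive, so $g$ is almost surely nonconstant. After diagonalizing the covariance of $\nabla g(x)$, we can write
\begin{align*}
\|\nabla g(x)\|^2=\sigma^2\sum_j\pi_jG_j^2,\qquad g(x)=\epsilon\sigma G.
\end{align*}
Here $\pi$ is a probability vector, each $G_j$ is standard Gaussian, $G$ has variance at most one, and all these variables are jointly Gaussian.

We may assume $u\ge4$. If $|g(x)|>u\epsilon\|\nabla g(x)\|$, then the indices $j$ with $|G_j|\le\sqrt2|G|/u$ have total weight at least $1/2$. For fixed $j$, write $G=c_1G_j+c_2G'$, where $|c_1|,|c_2|\le1$ and $G'$ is a standard Gaussian independent of $G_j$. The condition on $j$ implies $|G_j|\le2\sqrt2|G'|/u$. This has probability at most $2/u$, since $G_j/G'$ is standard Cauchy. Markov's inequality, applied to the total weight, gives the bound $4/u$. \qed

\section{Proof of Theorem~\ref{thm:zero}}
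\subsection{The backward heat flow}
For a polynomial $p$ and $t>0$, regard $F(Z)=(T_tp)(0)$ as a function of the Gaussian vector $Z$. In terms of the Hermite polynomials $\mathrm{He}_\alpha=e^{-\Delta/2}x^\alpha$,
\begin{align*}
F=\sum_\alpha\frac{t^{|\alpha|/2}}{\alpha!}\,\partial^\alpha p(0)\,\mathrm{He}_\alpha.
\end{align*}
Orthogonality gives
\begin{align}\label{eq:moments}
\E F=p(0),\qquad\E F^2=\sum_{k\ge0}\frac{t^k}{k!}\|\nabla^kp(0)\|^2.
\end{align}
For $a\in\R^n$ we have $\E[\mathrm{He}_\alpha(Z)e^{ia\cdot Z}]=(ia)^\alpha e^{-\|a\|^2/2}$, so $\E[Fe^{ia\cdot Z}]=e^{-\|a\|^2/2}p(i\sqrt t\,a)$. Therefore
\begin{align}\label{eq:imag}
|p(iv)|\le e^{\|v\|^2/(2t)}\mu_p(t)\qquad(v\in\R^n).
\end{align}
The product of independent copies of $T_t$ and $T_u$ has the law of $T_{t+u}$, and $\E T_up=p$. With Jensen's inequality, this shows that
\begin{align}\label{eq:semigroup}
\E\,\mu_{T_tp}(u)=\mu_p(t+u),\qquad\text{and }\mu_p\text{ is nondecreasing.}
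\end{align}
Eq.~\eqref{eq:semigroup} also holds for vector-valued $p$. In particular, $\|p(0)\|\le S(p)$.

\subsection{A Markov inequality without dimension}
The next lemma is a form of the inequality of \citet{nevai}. We include a short proof.

\begin{lem}\label{lem:one}
If a complex univariate polynomial $q$ of degree at most $d$ satisfies $|q(v)|\le e^{|v|}$ for all real $v$, then $|q'(0)|\le C\ell$.
\end{lem}
\begin{proof}
We have $|q|\le e^d$ on $[-d,d]$. Chebyshev's growth bound gives $|q(v)|\le(2e|v|/d)^d$ for $|v|\ge d$. Let $z=a+ib$ with $b\ne0$ and $|z|\le1/2$. In a half-plane, $\log|q|$ is bounded by its Poisson integral:
\begin{align*}
\log|q(z)|\le\frac1\pi\int_\R\frac{|b|\log|q(v)|}{(v-a)^2+b^2}\,dv.
\end{align*}
For $|v|\le d$, use $\log|q(v)|\le|a|+|v-a|$. For $|v|\ge d$, use the growth bound and $|v-a|\ge|v|/2$. The result is
\begin{align*}
\log|q(z)|\le|a|+\frac{|b|}\pi\log\Bigl(1+\frac{4d^2}{b^2}\Bigr)+7|b|.
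\end{align*}
On the circle $|z|=1/(2\ell)$ this is at most an absolute constant. Cauchy's estimate finishes the proof.
\end{proof}

\begin{lem}\label{lem:markov}
There is $\lambda=C\ell\ge1$ such that $S(\nabla p)\le\lambda S(p)$ for every vector-valued real polynomial $p$ of degree at most $d$.
\end{lem}
\begin{proof}
Put $S_2(p)=\int_0^\infty\mu_p(t)\,2e^{-2t}dt$. First let $p$ be scalar and nonzero. Monotonicity gives $\mu_p(t)\le e^{2t}S_2(p)$. Taking $t=\|v\|/2$ in Eq.~\eqref{eq:imag} gives $|p(iv)|\le e^{2\|v\|}S_2(p)$. Apply Lemma~\ref{lem:one} to $q(z)=p(iza/2)/S_2(p)$ for each unit vector $a\in\R^n$. We obtain
\begin{align}\label{eq:pointwise}
\|\nabla p(0)\|\le C\ell\,S_2(p).
\end{align}

For vector-valued $p$, apply this to $\zeta\cdot p$, where $\zeta$ is a standard Gaussian vector. We have $\E_\zeta S_2(\zeta\cdot p)=\sqrt{2/\pi}\,S_2(p)$. We also have $\E_\zeta\|\nabla(\zeta\cdot p)(0)\|\ge\sqrt{2/\pi}\,\|\nabla p(0)\|$. This follows from the singular value decomposition and the inequality $(\sum_j\pi_j\zeta_j^2)^{1/2}\ge\sum_j\pi_j|\zeta_j|$ for a probability vector $(\pi_j)$. Thus Eq.~\eqref{eq:pointwise} holds for vector-valued $p$ with the same constant.

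Finally, apply Eq.~\eqref{eq:pointwise} to $T_tp$ and take expectations. By Eq.~\eqref{eq:semigroup},
\begin{align*}
S(\nabla p)\le C\ell\int_0^\infty\!\!\int_0^\infty\mu_p(t+u)\,2e^{-2u}e^{-t}\,du\,dt
=2C\ell\int_0^\infty\mu_p(t)(e^{-t}-e^{-2t})\,dt\le2C\ell\,S(p).
\end{align*}
\end{proof}

\subsection{Cauchy variables}
Let $\xi,\xi_1,\xi_2,\dots$ be independent standard Cauchy variables. We recall that $\sum_jc_j\xi_j$ has the law of $(\sum_j|c_j|)\xi$, that $\Pr[|\xi|>u]\le2/(\pi u)$, and that $\E|\xi|^{1/2}=\sqrt2$.

\begin{lem}\label{lem:cauchy}
Let $u>0$.
\begin{itemize}
\item[(a)] For $a\in\R$ and $b>0$, $\ \Pr[\,|a+b\xi|\le u(|a|+b)\,]\le2u$.
\item[(b)] For finitely many vectors $v_j$ in a Hilbert space, $\ \Pr[\,\|\sum_j\xi_jv_j\|>u\sum_j\|v_j\|\,]\le2/u$.
\end{itemize}
\end{lem}
\begin{proof}
(a) We may assume $u\le1/2$. The density of $a+b\xi$ at $y$ is at most $\sqrt2/(\pi(b+|y-a|))$. For $|y|\le(|a|+b)/2$, this is at most $1/(|a|+b)$.

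(b) Normalize $\sum_j\|v_j\|=1$. The probability that some term has norm above $u$ is at most $2/(\pi u)$. Replace each such term by zero. The terms remain independent and centered, and their second moments sum to at most $2u/\pi$. Chebyshev's inequality contributes another $2/(\pi u)$.
\end{proof}

\subsection{Proof of the theorem}
The operator multiplies top-degree forms by $1+\gamma\sum_j\omega_j\xi_j$, which is almost surely nonzero.

For the second claim we may assume $g\ne0$. Translate and scale so that $x=0$ and $r=1$. Then $\epsilon=1/(10\lambda)$. Write $S=S(g)>0$. By the hypothesis and Lemma~\ref{lem:markov},
\begin{align}\label{eq:small}
|g(0)|\le\epsilon\|\nabla g(0)\|\le\epsilon\,S(\nabla g)\le S/10.
\end{align}
Put
\begin{align*}
\Xi=\sum_j\omega_j\xi_jT_{t_j,y_j},\qquad f=g+\gamma\,\Xi g,\qquad F(Z)=(T_{2s}f)(0).
\end{align*}
Expectations $\E_Z$ are taken with the $\xi_j$ fixed. We prove three estimates on $F$, each of which holds with high probability over the $\xi_j$. Together they force $F$ to take both signs on sets that are not too small.

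\paragraph{The mean is small.}
By Eq.~\eqref{eq:quad}, $(\Xi g)(0)$ is a Cauchy variable of scale at most $2S$. By Eq.~\eqref{eq:small}, except with probability $13\gamma$,
\begin{align}\label{eq:mean}
|\E_ZF|=|f(0)|\le S/5.
\end{align}

\paragraph{The first absolute moment is large.}
We show that, except with probability $16\theta$,
\begin{align}\label{eq:first}
\E_Z|F|=\mu_f(2s)\ge S/2.
\end{align}
Define
\begin{align*}
\bar\mu(t)=\int_0^\infty\mu_g(t+u)e^{-u}\,du,\qquad U(t)=\mu_g(t)+\gamma\bar\mu(t).
\end{align*}
Split the integral at $u=s$, and use monotonicity and $e^{-s}=\gamma$. This gives
\begin{align}\label{eq:split}
\bar\mu(t)\le U(t+s),\qquad\text{and in particular }\ S=\bar\mu(0)\le U(s).
\end{align}
Fix $t$ and the Gaussian vector $Z$ in $T_t$. Since $T_t$ commutes with $\Xi$, we can write
\begin{align*}
(T_tf)(0)=a+b\,\xi_Z.
\end{align*}
Here $a=(T_tg)(0)$, the variable $\xi_Z$ is standard Cauchy, and $b/\gamma$ lies between $\frac12S(T_tg)$ and $2S(T_tg)$. The numbers $a$ and $b$ depend only on $Z$. By Eq.~\eqref{eq:semigroup},
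\begin{align*}
\E_Z|a|=\mu_g(t),\qquad\tfrac12\gamma\bar\mu(t)\le\E_Zb\le2\gamma\bar\mu(t).
\end{align*}

\emph{Case 1: $U(s)\le\theta U(2s)$.} Take $t=2s$. Let $\Pi$ be the probability measure whose density with respect to the law of $Z$ is proportional to $|a|+b$. Note that $\E_Z(|a|+b)\ge U(2s)/2$. Suppose that $\mu_f(2s)\le\theta U(2s)$. Then the ratio $|a+b\xi_Z|/(|a|+b)$ has $\Pi$-mean at most $2\theta$, so the set where it is at most $4\theta$ has $\Pi$-measure at least $1/2$. By Lemma~\ref{lem:cauchy}(a) and Fubini's theorem, the expected $\Pi$-measure of that set is at most $8\theta$. Hence, except with probability $16\theta$,
\begin{align*}
\mu_f(2s)>\theta U(2s)\ge U(s)\ge S.
\end{align*}

\emph{Case 2: $U(s)>\theta U(2s)$.} Take $t=s$. By Eq.~\eqref{eq:split}, $\gamma\bar\mu(s)\le\gamma U(2s)\le\theta^2U(s)$. Hence $\mu_g(s)\ge\frac34U(s)$. We always have
\begin{align*}
|a+b\xi_Z|\ge|a|-\sqrt{|a|\,b\,|\xi_Z|}.
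\end{align*}
By the Cauchy--Schwarz inequality, the square root has mean at most $\sqrt2\,(2\gamma\bar\mu(s)\mu_g(s))^{1/2}\le2\theta U(s)$ over $Z$ and the $\xi_j$. So its mean over $Z$ is at most $U(s)/4$, except with probability $8\theta$. In that event,
\begin{align*}
\mu_f(2s)\ge\mu_f(s)\ge U(s)/2\ge S/2.
\end{align*}
This proves Eq.~\eqref{eq:first} in both cases.

\paragraph{The second moment is controlled.}
Consider the Hilbert norm $\|p\|_*=(\E_Z(T_{2s}p)(0)^2)^{1/2}$. By Eq.~\eqref{eq:moments},
\begin{align*}
\|p\|_*\le\sum_k\frac{(2s)^{k/2}}{\sqrt{k!}}\|\nabla^kp(0)\|.
\end{align*}
Eq.~\eqref{eq:quad} extends to vector-valued $p$, by applying it to $\zeta\cdot p$ and averaging over a Gaussian vector $\zeta$. Lemma~\ref{lem:markov} therefore gives
\begin{align*}
\|\nabla^kg(0)\|\le\lambda^kS,\qquad\sum_j\omega_j\|(\nabla^kT_{t_j,y_j}g)(0)\|\le2S(\nabla^kg)\le2\lambda^kS.
\end{align*}
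By the Cauchy--Schwarz inequality, $\sum_k(2s)^{k/2}\lambda^k/\sqrt{k!}\le A$, where $A=\sqrt2\,e^{2s\lambda^2}$. Thus $\|g\|_*\le AS$ and $\sum_j\omega_j\|T_{t_j,y_j}g\|_*\le2AS$. Apply Lemma~\ref{lem:cauchy}(b) with $u=1/\gamma$. Except with probability $2\gamma$,
\begin{align}\label{eq:second}
(\E_ZF^2)^{1/2}=\|f\|_*\le3AS.
\end{align}

\paragraph{Isoperimetry gives a zero.}
Fix the $\xi_j$ so that Eqs.~\eqref{eq:mean}, \eqref{eq:first}, and \eqref{eq:second} hold. The positive and negative parts of $F$ both have mean at least $\frac12(S/2-S/5)=3S/20$. By the Cauchy--Schwarz inequality, each of the sets $\{F>0\}$ and $\{F<0\}$ has Gaussian measure at least $p_0=(20A)^{-2}$.

The Gaussian isoperimetric inequality \citep{borell} implies that, for any set $\Omega\subset\R^n$ of Gaussian measure at least $p_0$,
\begin{align*}
\Pr[\dist(Z,\Omega)>R_0]\le\theta,\qquad\text{where }\ R_0=\sqrt{2\log(1/p_0)}+\sqrt{2\log(1/\theta)}\le C\lambda\sqrt s.
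\end{align*}
Hence, except with probability $2\theta$, the polynomial $F$ takes both signs in the ball of radius $2R_0$ around $Z$, and so has a zero there. The output $h=T_{2s}f$ satisfies $h(y)=F(Z+y/\sqrt{2s})$. It therefore has a real zero at distance at most
\begin{align*}
2\sqrt{2s}\,R_0\le Cs\lambda=10Cs\lambda^2\epsilon
\end{align*}
from the origin. This is $O(\epsilon\,\ell^2\log(2/\eta))$. The total failure probability is at most $15\gamma+18\theta\le\eta$. \qed

\section{Proof of Lemma~\ref{lem:quad}}
Put $q=2n+2$ and $k=2d$. For $\zeta=(G_1,G_2,Z_1,Z_2)\in\R^q$, with $G_i\in\R$ and $Z_i\in\R^n$, define
\begin{align*}
t(\zeta)=\frac{G_1^2+G_2^2}2,\qquad y(\zeta)=\frac{G_1Z_1+G_2Z_2}{\sqrt2}.
\end{align*}
If $\zeta$ is standard Gaussian, then $t$ has density $e^{-t}$, and given $t$ the vector $y$ has law $N(0,tI)$. For $p\in\Pd$, the function $P(\zeta)=(T_{t(\zeta),y(\zeta)}p)(0)$ is a polynomial of degree at most $k$. Let $\varphi_\Lambda$ be the density of $N(0,\Lambda I_q)$. Then $S(p)=\int|P|\varphi_1$.

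We sample from $\varphi_\Lambda$ for a suitable $\Lambda$. Put $W_p=P\varphi_1/\varphi_\Lambda$, so that $\int|W_p|\varphi_\Lambda=S(p)$. We claim that $\Lambda$ can be chosen with
\begin{align}\label{eq:variance}
\|W_p\|_{L^2(\varphi_\Lambda)}\le D^C\,S(p)\qquad\text{for all }p\in\Pd.
\end{align}

If $d\le n$, take $\Lambda=1$. Gaussian hypercontractivity \citep{janson} states that $\|P\|_{L^4}\le3^{k/2}\|P\|_{L^2}$. With H\"older's inequality it gives $\|P\|_{L^2}\le3^k\|P\|_{L^1}$. This suffices because $D\ge2^d$.

If $d>n$, take $\Lambda=5k/q\ge5$. Consider any function $H=\tilde Pe^{-\|\zeta\|^2/2}$, where $\tilde P$ is a complex polynomial of degree at most $k$. On the ball of radius $\sqrt k$ we have $|\tilde P|\le e^{k/2}\|H\|_\infty$. Chebyshev's growth bound along lines through the origin gives, for $\|\zeta\|^2\ge10k$,
\begin{align*}
|\tilde P(\zeta)|\le\bigl(4e\|\zeta\|^2/k\bigr)^{k/2}\|H\|_\infty\le e^{\|\zeta\|^2/4}\|H\|_\infty.
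\end{align*}
For $\|\zeta\|^2\le10k$ we have $q-\|\zeta\|^2/(2\Lambda)\ge0$. Hence, for all $\zeta$,
\begin{align*}
|H(\zeta)|\le e^{q-\|\zeta\|^2/(2\Lambda)}\|H\|_\infty=B\,\|H\|_\infty\,\varphi_\Lambda(\zeta),\qquad\text{where }\ B=e^q(2\pi\Lambda)^{q/2}.
\end{align*}
In particular, $\|H\|_1\le B\|H\|_\infty$ for Lebesgue measure. The Fourier transform $\widehat H$ has the same form as $H$, so
\begin{align*}
\|H\|_\infty\le\|\widehat H\|_1\le B\|\widehat H\|_\infty\le B\|H\|_1.
\end{align*}
For $H=P\varphi_1$, these inequalities give $|W_p|\le B^2S(p)$. Moreover, $B^2\le(10\pi e^2d/n)^{4n}\le D^C$, because $D\ge(1+d/n)^n$ and $d>n$. This proves Eq.~\eqref{eq:variance}.

Draw $\zeta_1,\dots,\zeta_J$ independently from $\varphi_\Lambda$. Put $t_j=t(\zeta_j)$, $y_j=y(\zeta_j)$, and $\omega_j=\varphi_1(\zeta_j)/(J\varphi_\Lambda(\zeta_j))$. The functions $W_p$ form a space of dimension $D$. Let $W$ range over its unit ball in $L^2(\varphi_\Lambda)$. Symmetrization and contraction \citep{ledoux} give
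\begin{align*}
\E\sup_W\Bigl|\frac1J\sum_j|W(\zeta_j)|-\int|W|\varphi_\Lambda\Bigr|\le4\,\E\sup_W\Bigl|\frac1J\sum_j\sigma_jW(\zeta_j)\Bigr|\le4\sqrt{D/J},
\end{align*}
where the $\sigma_j$ are independent random signs. The last step follows by expanding $W$ in an orthonormal basis. By Eq.~\eqref{eq:variance} and Markov's inequality, some $J=D^{O(1)}$ gives Eq.~\eqref{eq:quad} with probability at least $7/8$. \qed

\section{Proof of Theorem~\ref{thm:main}}
The right inequality in Eq.~\eqref{eq:main} is Proposition~\ref{prop:lower}.

If $D>N$, replace $d$ by the least degree with this property. Then $D\le(n+1)N$, and linear algebra finds a nonzero polynomial that vanishes on $X$. If $D\le N$, linear algebra decides whether there is one. Whenever there is one, all three quantities in Eq.~\eqref{eq:main} are zero and we are done.

Otherwise $D\le N$ and evaluation on $X$ is injective, so uniform weights show that $\tau_d(X)>0$. For rational $X$ of bit size $L$, the least singular value of the evaluation matrix is at least $2^{-\operatorname{poly}(L)}$. Hence $\tau_d(X)\ge2^{-\operatorname{poly}(L)}$. A linear polynomial that vanishes at one point of $X$ shows that $\tau_d(X)\le\operatorname{diam}X$. Run the procedure of Proposition~\ref{prop:sdp}(b) for increasing powers of two, starting below the lower bound, and check each answer. After polynomially many trials, the first success occurs at some $\epsilon$ with $\tau_d(X)\le\epsilon\le4\tau_d(X)$. This implements Step~1.

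Condition on a valid quadrature and fix $x\in X$. By Proposition~\ref{prop:sdp}(c), $|g(x)|\le\epsilon_1\|\nabla g(x)\|$ except with probability $\eta_1$. By Theorem~\ref{thm:zero}, except with total probability $2\eta_1=\eta/8$,
\begin{align*}
\dist(x,\mathcal Z(h))\le C\epsilon_1\ell^2\log(2/\eta_1)\le C'\eta^{-1}\ell^2\log(2/\eta)\,\tau_d(X).
\end{align*}
By Markov's inequality, this fails at more than $\eta N$ points with probability at most $1/8$. The quadrature is invalid with probability at most $1/8$, and $h\ne0$ almost surely. Steps~2 and~3 use $D^{O(1)}$ operations. Together with Proposition~\ref{prop:lower}, this proves the guarantee of the algorithm. For arbitrary real $X$, the same argument with $\epsilon=2\tau_d(X)$ proves the left inequality in Eq.~\eqref{eq:main}. \qed

\section{Proof of Theorem~\ref{thm:codim}}
Let $E\subset\R^n$ be a subspace of dimension $m+1$, and let $X_E$ be the orthogonal projection of $X$ to $E$. The image of $V$ under the complexified projection has a closure of dimension at most $m$, and the degrees of its components sum to at most $d$. It therefore lies in a hypersurface of degree at most $d$. The real and imaginary parts of an equation of this hypersurface vanish at its real points, and one of them is nonzero. Thus $\rho_d(X_E)\le\delta$. By Proposition~\ref{prop:lower}, $3\delta\ge2\tau_d(X_E)$.

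If $\binom{m+1+d}d>N$, replace $d$ by the least degree with this property. Then $\tau_d(X_E)=0$, so the last inequality remains true. In either case, Proposition~\ref{prop:sdp} with $\epsilon=3\delta$ yields in polynomial time a Gaussian polynomial on $E$. We run it in an independent, uniformly random orthonormal basis of $E$, so that the law of its output depends only on $E$.

Put $k=n-m$ and $\eta_1=\eta/(24k)$. Choose uniformly random orthonormal coordinates $(u,y_1,\dots,y_k)$ on $\R^n$, with $u\in\R^m$. Let $E_j$ be the subspace with coordinates $(u,y_j)$, and let $g_j(u,y_j)$ be the polynomial sampled on it. Conditionally on $E_j$ and $g_j$, the direction of the $y_j$ axis is uniform on the unit sphere of $E_j$. Its inner product with a fixed unit vector of $E_j$ is at least $\eta_1/\sqrt{m+1}$ in absolute value, except with probability $\eta_1$. So for each $x\in X$, except with probability $2\eta_1$,
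\begin{align*}
|g_j(x)|\le\epsilon_1\,|\partial_{y_j}g_j(x)|,\qquad\text{where }\ \epsilon_1=12\,\delta\sqrt{m+1}\,/\,\eta_1^2.
\end{align*}

Sample one quadrature for univariate polynomials of degree at most $d$. Let $h_j$ be the result of applying the univariate operator $\mathcal R_{\epsilon_1,\eta_1}$ to $g_j$ in the variable $y_j$. This operation commutes with fixing $u$. Suppose the quadrature is valid. By Theorem~\ref{thm:zero}, except with total probability $3k\eta_1=\eta/8$, every $h_j$ can be made zero by changing only the coordinate $y_j$ of $x$, by at most $C\epsilon_1\ell^2\log(2/\eta_1)$.

Changing $y_j$ does not affect the other equations. We thus obtain a common real zero within distance $C\sqrt k\,\epsilon_1\ell^2\log(2/\eta_1)$ of $x$, which is at most the stated bound. Markov's inequality gives the success probability $3/4$ as before.

Almost surely, $g_j$ is nonconstant and its top-degree form is nonzero on the $y_j$ axis. The same then holds for $h_j$. So a constant multiple of $h_j$ is monic of positive degree in $y_j$. The common complex zero set therefore projects onto $\mathbb C^m$ with finite fibers, and has dimension $m$. It is defined by $n-m$ equations, so it has pure dimension $m$. \qed

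\section{Proof of Theorem~\ref{thm:hard}}
In 1-in-3-SAT, a clause consists of three literals and is satisfied when exactly one of them is true. There is a constant $0<c_0<1$ such that it is NP-hard to distinguish satisfiable instances from those in which every assignment fails at least a $c_0$ fraction of the clauses. This follows from the PCP theorem \citep{arora} by the standard reduction, going back to \citet{schaefer}, that replaces $x\vee y\vee z$ by the clauses $(\neg x,a,b)$, $(y,b,b')$, $(\neg z,b',a')$ with four new variables.

Fix an instance with $k$ variables and an integer $Q\ge13$. We construct, in time polynomial in the size of the instance and in $Q$, a set $X$ such that
\begin{align}\label{eq:gap}
\begin{cases}
\rho_d(X)\le12/Q&\text{in the satisfiable case},\\
\rho_{d,\eta}(X)\ge1\ \text{ for all }\eta\le c_0/(61Q)&\text{in the other case}.
\end{cases}
\end{align}
Throughout, $d$ is fixed. For a polynomial $h$, $\|h\|$ denotes the Euclidean norm of its coefficient vector.

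\subsection{A linear system determined by a curve}
Use the $n=4k+8$ variables $a_j,b_j,p_j,q_j$ $(0\le j\le k)$ and $u,v,y,r$. Define
\begin{align*}
f_j=y^{d-2}(a_ju+b_jv)+p_j^d-q_jr^{d-1},\qquad f_z=\sum_{j=0}^kz_jf_j,\qquad\mathcal W=\{f_z\mid z\in\R^{k+1}\}.
\end{align*}
Note that $\|f_z\|=2\|z\|$.

\begin{lem}\label{lem:curve}
One can construct in polynomial time a polynomial map $\psi:\R\to\R^n$ with integer coefficients and a number $\Delta_0=\operatorname{poly}(k)$ with the following properties. Every element of $\mathcal W$ vanishes on the image of $\psi$. For $h\in\Pd\setminus\mathcal W$, the polynomial $h\circ\psi$ is nonzero and has degree at most $\Delta_0$. The $r$ coordinate of $\psi(t)$ is a positive power of $t$.
\end{lem}
\begin{proof}
Set $r=1$, solve $f_j=0$ for $q_j$, and multiply the resulting point by a free scalar. This gives a polynomial map $\Psi$ of degree $d+1$ in $n'=3k+7$ parameters. All $f_j$ vanish on its image, which contains all their common zeros with $r\ne0$.

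Suppose $h\in\Pd$ and $h\circ\Psi=0$. Eliminating the $q_j$ shows that $r^eh\in\langle f_0,\dots,f_k\rangle$ for some $e$. Each $f_j$ is monic in $p_j$ and contains no other $p_i$. The quotient by this ideal is therefore a free module over the polynomial ring in the variables other than the $p_j$. So $r$ is not a zero divisor on it, and $h\in\langle f_0,\dots,f_k\rangle$. The $f_j$ are homogeneous of degree $d$, and hence $h\in\mathcal W$.

Put $d'=d(d+1)$ and $H=d'(n')^{d'}+1$. Obtain $\psi$ by substituting $t^{e_i}$ for the $i$-th parameter of $\Psi$, where $e_i=\sum_{j=0}^{d'}i^jH^j$. Distinct monomials of degree at most $d'$ become distinct powers of $t$. Indeed, the base-$H$ digits of the exponent are the power sums of the multiset of indices in the monomial, and these determine the multiset. Since $\deg(h\circ\Psi)\le d'$ and all $e_i$ are polynomial in $k$, the lemma follows.
\end{proof}

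Repeat all clauses equally often so that their number $L$ exceeds $2\max\{\Delta_0,k\}$.

\subsection{Tests}
A \emph{test} is a pair $(\alpha,\beta)$ of linear forms in $z=(z_0,\dots,z_k)$. We identify each form with its coefficient vector. Represent the $j$-th variable and its negation by the forms $z_j$ and $-z_j$. For a clause with literals $l_1,l_2,l_3$, take the tests
\begin{align*}
(l_1+l_2+l_3+z_0,\ z_0),\qquad(z_0/Q,\ l_i-\vartheta z_0),\qquad(l_i/Q,\ z_0-\vartheta l_i),
\end{align*}
for $i=1,2,3$ and all $\vartheta\in Q^{-1}\mathbb Z\cap[-\frac34,\frac34]$. Let $N_0$ be the total number of these clause tests, so that $L\le N_0\le10QL$. Add the $N_0$ \emph{anchor tests}
\begin{align*}
\Bigl(\frac1{QkN_0^k}\sum_{j=1}^kt^jz_j,\ \ z_0\Bigr),\qquad t=1,\dots,N_0.
\end{align*}

\begin{lem}\label{lem:tests}
\begin{itemize}
\item[(a)] If $z_0=1$ and $(z_1,\dots,z_k)\in\{\pm1\}^k$ is a satisfying assignment, then $|\alpha(z)|\le1/Q$ and $|\beta(z)|\ge1/4$ for every test.
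\item[(b)] Let $z\in\R^{k+1}$ with $z_0\ne0$, and declare the $j$-th variable true if $z_j/z_0\ge0$. Every failed clause has a test with $|\alpha(z)|\ge\max\{|\beta(z)|,\ |z_0|/Q\}$.
\end{itemize}
\end{lem}
\begin{proof}
Part (a) follows by substitution. For (b), scale so that $z_0=1$. If $|l_i|\le3/4$ for some $i$, use a test of the second kind with $\vartheta$ within $1/Q$ of $l_i$. If $|l_i|\ge4/3$, use one of the third kind with $\vartheta$ within $1/Q$ of $1/l_i$. Otherwise each $l_i$ is within $1/3$ of its sign. Since the clause fails, one plus the sum of these signs is a nonzero even integer. Hence $|l_1+l_2+l_3+1|\ge1$, and the first test applies.
\end{proof}

\subsection{The point set}
The proof below produces bounds $\kappa_1,\kappa_2,\kappa_3\ge1$. Each can be taken to be $2$ raised to a fixed polynomial in $L$ and $Q$, and none depends on the number $M$ that we now choose. Take an integer $M>8Q\kappa_2\kappa_3+2N_0$ of polynomial bit length. Put $R_1=2\kappa_1$ and $R_2=2\kappa_1M^2$. The set $X$ consists of the following points.
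\begin{itemize}
\item The points $R_1\psi(t)$ and $R_2\psi(t)$, for $t=1,\dots,N_0$.
\item Two points $\pm x_i$ for the $i$-th test $(\alpha,\beta)$, where $1\le i\le2N_0$. With $M_i=M+i$, the point $x_i$ has $a=M_i\alpha$, $b=M_i\beta$, $y=M_i$, $u=3$, and all other coordinates zero.
\end{itemize}
We also take $M^2$ larger than the $r$ coordinate of $\psi(N_0)$. The points are then distinguished by their $r$ and $y$ coordinates, and $N=6N_0$.

Suppose the instance is satisfiable, and take $z$ as in Lemma~\ref{lem:tests}(a). The form $f_z$ vanishes at all points of the first kind. It vanishes at $x_i$ after $v$ is changed to $-3\alpha(z)/\beta(z)$. By homogeneity it has an equally close zero to $-x_i$. Thus $\rho_d(X)\le12/Q$.

\subsection{Soundness}
Suppose that every assignment fails at least $c_0L$ clauses. Let $h\in\Pd$ be nonzero. Call a point of $X$ \emph{bad} if it is farther than $1$ from $\mathcal Z(h)$. Assume, for a contradiction, that at most $c_0N/(61Q)$ points are bad. This number is less than $c_0L$ and less than $N_0/2$. Write $h_j$ for the homogeneous part of $h$ of degree $j$.

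\paragraph{The leading form is close to $\mathcal W$.}
Let $R\in\{R_1,R_2\}$ and $h^R(x)=h(Rx)$. For more than $\Delta_0$ values of $t\in\{1,\dots,N_0\}$, the polynomial $h^R$ has a zero within $1/R$ of $\psi(t)$. Its values at these points are at most $2^{\operatorname{poly}(L,Q)}\|h^R\|/R$. By Lemma~\ref{lem:curve}, the evaluation matrix at these points is an integer matrix with kernel $\mathcal W$. The product of the squares of its nonzero singular values is a positive integer, and each singular value is at most $2^{\operatorname{poly}(L,Q)}$. Hence each nonzero one is at least $2^{-\operatorname{poly}(L,Q)}$. So, for a suitable $\kappa_1$ independent of $R$,
\begin{align*}
\dist(h^R,\mathcal W)\le\kappa_1\|h^R\|/R\le\|h^R\|/2.
\end{align*}
Since $\mathcal W$ consists of forms of degree $d$, it follows that $\|h^R\|\le2R^d\|h_d\|$. In particular $h_d\ne0$, and we normalize $\|h_d\|=1$. The choice $R=R_1$ gives $\|h\|\le2R_1^d$. The choice $R=R_2$ gives $\dist(h_d,\mathcal W)\le2\kappa_1/R_2=M^{-2}$. Let $f_z$ be the orthogonal projection of $h_d$ to $\mathcal W$. Then
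\begin{align}\label{eq:close}
\|h\|\le2R_1^d,\qquad\|h_d-f_z\|\le M^{-2},\qquad\tfrac14\le\|z\|\le\tfrac12.
\end{align}

\paragraph{Tests without a bad point are approximately satisfied.}
Let $(\alpha,\beta)$ be the $i$-th test, and let $H_i$ be the value of $h_{d-1}$ at the point with $a=\alpha$, $b=\beta$, $y=1$, and all other coordinates zero. Let $e\in\R^n$ with $\|e\|\le1$, and denote its $u$ and $v$ coordinates by $e_u$ and $e_v$. We claim that
\begin{align}\label{eq:expand}
\Bigl|\frac{(\pm1)^d\,h(\pm(x_i+e))}{M_i^{d-1}}-\bigl((3+e_u)\alpha(z)+e_v\beta(z)\pm H_i\bigr)\Bigr|\le\frac{\kappa_2}M.
\end{align}
To see this, expand $f_z$ and $h_{d-1}$ at $x_i+e$ in powers of $M_i$. The terms of order $M_i^{d-1}$ are the displayed ones, and $f_z$ has no term of order $M_i^d$. By Eq.~\eqref{eq:close}, the remaining terms, together with the values of $h_d-f_z$ and of $h_0,\dots,h_{d-2}$, sum to at most $\kappa_2M_i^{d-2}$ for a suitable $\kappa_2$.

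Suppose that neither $x_i$ nor $-x_i$ is bad. Apply Eq.~\eqref{eq:expand} at the two nearby zeros and average. The term $H_i$ cancels, and the averaged values of $e_u$ and $e_v$ lie in $[-1,1]$. Therefore
\begin{align}\label{eq:pass}
2|\alpha(z)|\le|\beta(z)|+\kappa_2/M.
\end{align}

\paragraph{The contradiction.}
At least $k$ anchor tests satisfy Eq.~\eqref{eq:pass}. Inverting their Vandermonde matrix gives, for a suitable $\kappa_3$,
\begin{align*}
\tfrac14\le\|z\|\le\kappa_3\bigl(|z_0|+\kappa_2/M\bigr).
\end{align*}
By the choice of $M$, this implies $|z_0|\ge1/(8\kappa_3)$ and $|z_0|/Q>\kappa_2/M$. By Lemma~\ref{lem:tests}(b), every failed clause then has a test that violates Eq.~\eqref{eq:pass}, and so contributes a bad point. There are at least $c_0L$ failed clauses, which is a contradiction. This proves Eq.~\eqref{eq:gap}.

For (a), take $Q=\lfloor c_0/(61\eta)\rfloor$ and scale $X$ by $Q/12$. For (b), take $Q=(1000L)^{\lceil1/\nu\rceil}$. Since $N\le60QL$, the gap $Q/12$ then exceeds $N^{1-\nu}$. \qed

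\end{document}
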